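# Multi-weight Completion of Matrix Sequences: Every $n$ Entries Cancel One Principal Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact subspace prior does not reduce the degrees of freedom of a single low-rank matrix. In the applications that supply such priors, however, matrices arrive in a sequence. We determine how accurately such a sequence can be completed. The $n\times n$ matrices have rank $r$ and bounded condition number. Their subspaces are delocalized and drift over time, and consecutive matrices are otherwise unrelated. From about $r^2$ random entries per matrix and a prior at any fixed angle below $90^\circ$, a polynomial-time algorithm follows the sequence with an error given by a simple rule. Between any two times, discard one of the largest principal angles for every $n$ entries observed, and take the Euclidean norm of the rest. The algorithm learns its weights from the data. For ranks up to about $n^{1/5}$ and fewer than one entry per row, the rule is minimax optimal up to logarithmic factors, and so is its noisy version. A single forgetting weight can lose a factor of $r$. Without a prior, low-degree algorithms need polynomially more matrices to get started.

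## I. Introduction

Matrix completion asks for a matrix $X\in\mathbb R^{n\times n}$ of rank $r$, given some of its entries. When estimates $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$ of its column and row spaces are available, the usual proposal is

$$\min_Z\ \|Q_{\widetilde{\mathcal U}}\,Z\,Q_{\widetilde{\mathcal V}}\|_*\quad\text{subject to agreement with the observations},\tag{1}$$

where the matrices $Q$ shrink the prior directions. This program was introduced in [1] and analyzed in [2], with one weight per subspace. Fazael Ardakani, Rahmani and Daei [3] gave each principal angle its own weight. They left open how much a prior can help.

For exact recovery of one matrix there is little room. An exact prior leaves $r^2$ unknowns, but an inexact one leaves $r(2n-r)$. The unweighted program is now known to succeed with $O(nr\log n)$ entries of an incoherent matrix [4], [5]. Remark 4 of [2] asks for a result interpolating between these orders and identifies this count as the obstacle.

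The applications behind (1), such as time-varying channels, evolving ratings and adjacent seismic frequencies, involve many matrices. We therefore consider a fixed sequence $X_1,\dots,X_T$ of rank-$r$ matrices with column spaces $\mathcal U_t$ and row spaces $\mathcal V_t$. From each matrix we receive $m$ independent samples

$$(i,j,y),\qquad (i,j)\ \text{uniform on }[n]^2,\qquad y=X_t(i,j)+\mathcal N(0,\sigma^2),\tag{2}$$

with $\sigma\ge0$. We must estimate $X_t$ at time $t$. Even when the subspaces stand still, $X_t$ may be far from $X_{t-1}$, so samples from different times cannot simply be pooled.

### A. Contributions

List principal angles in non-increasing order, and for $b>0$ define

$$D(b)^2=\max_{s<t}\ \sum_{i>b(t-s)/n}\Big[\sin^2\theta_i(\mathcal U_s,\mathcal U_t)+\sin^2\theta_i(\mathcal V_s,\mathcal V_t)\Big].\tag{3}$$

We show that $D(m)$ is essentially the optimal noiseless error.

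1. A multi-weight tracker attains it, up to logarithmic factors and a remainder that is small for low rank (Theorem 1). It needs about $r^2$ entries per matrix, so almost all rows and columns of each matrix may be unobserved.
2. For slow drift, only the first matrix needs a prior (Theorem 2).
3. A lower bound of the same form holds for every regular profile of angles and every estimator (Theorem 3).
4. Multiple weights can gain a factor of $r$ over one forgetting weight (Proposition 1). Among low-degree algorithms, the prior is worth a polynomial factor in $n$ (Proposition 2).

For example, if the principal angles between consecutive matrices sum to at most $\vartheta$, relative error $\delta$ costs about $r^2+n\vartheta/\delta$ entries per matrix. Thus the interpolation asked about in [2] exists for sequences.

### B. Prior Arts and Key Differences

The guarantees in [2], [3] require order $nr\log n$ entries and depend on the angles only through maxima. Optimal weights for Gaussian measurements are found in [6], assuming known angles. Estimation with inexact side information is studied in [7], [8]. All of these works concern one matrix.

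Dynamic matrix recovery [9], [10] assumes that the matrix itself changes slowly, and averages over time with scalar weights. Subspace tracking [11], [12] and streaming PCA under drift [13] concern vectors near one subspace. We know of no earlier characterization of the tracking error by all principal angles at all lags.

With constant subspaces, (2) is a tensor completion problem, for which subspace information is used in [14]. Without a prior, the spectral guarantee of [15] needs $T$ of order at least $n^2/m^2$.

We borrow several ideas:

- The factorization (4) is the generalized Nyström identity [16].
- Sampling the current residual is the idea of the golfing scheme [17].
- The predictor (7) is a matrix form of Haar wavelet shrinkage [18].
- The selection among repeated estimates is the median device of [19].
- Proposition 2 adapts the standard low-degree calculation [20] to the parity instances used for tensor completion in [21].

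### C. Outline and Notations

Section II states the assumptions and examines a single weight. Section III gives the tracker and the main theorems, Section IV works out examples, and Section V concludes. Proofs are in the appendices.

The spectral norm is $\|\cdot\|$, and $\|Z\|_{2,\infty}$ is the largest row norm. We write $U_S$ for the rows of $U$ indexed by $S$, and put $\ell=\log_2(nT)$. The letters $c,C$ denote absolute constants. The letter $K$, with or without a subscript, and the factor hidden in $\lesssim$ have the form $C(\kappa\gamma)^C$, where $\kappa,\gamma\ge1$ are defined below. The symbol $\widetilde O$ also hides powers of $\mu$ and $\ell$.

## II. Single Weight Tracking

**Definition 1.** An $r$-dimensional subspace with orthonormal basis $U$ is *$\mu$-spread* if $\|U_S\|^2\le\mu\max\{r,|S|\}/n$ for all $S\subseteq[n]$.

For $|S|=1$ this is the usual coherence bound. We make three assumptions.

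- **(A1)** Each $X_t$ has rank $r$, and its nonzero singular values lie in $[1,\kappa]$.
- **(A2)** For all $s,t$, the orthogonal projectors onto $\mathcal U_s+\mathcal U_t$ and $\mathcal V_s+\mathcal V_t$ have diagonal entries at most $h^2:=2\mu r/n$.
- **(A3)** We are given orthonormal bases $\widetilde U,\widetilde V\in\mathbb R^{n\times r}$ of two $\mu$-spread subspaces. Their principal angles with every $\mathcal U_t$ and $\mathcal V_t$, respectively, have cosines at least $1/\gamma$.

Assumption (A2) is the joint coherence used in [2], [3]. If any fixed sequence and prior are rotated on both sides by Haar orthogonal matrices, the conditions involving $\mu$ hold with high probability for $\mu=O(\ell)$.

The prior may be far from the truth. We use it as a coordinate system. With orthonormal bases $U_t,V_t$ of $\mathcal U_t,\mathcal V_t$, write

$$X_t=A_tM_tB_t^\top,\qquad A_t=U_t(\widetilde U^\top U_t)^{-1},\quad B_t=V_t(\widetilde V^\top V_t)^{-1},\quad M_t=\widetilde U^\top X_t\widetilde V.\tag{4}$$

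Then $\widetilde U^\top A_t=\widetilde V^\top B_t=I$ and $A_t=X_t\widetilde VM_t^{-1}$. For a group $\Omega$ of samples of $X_t$, define

$$\mathcal R_\Omega[Z]=\frac{n^2}{|\Omega|}\sum_{(i,j,y)\in\Omega}\big(y-Z(i,j)\big)e_ie_j^\top .$$

Its mean is $X_t-Z$. A guess $\hat X=\hat A\hat M\hat B^\top$ therefore yields the statistics

$$Y=\hat A+\mathcal R_\Omega[\hat X]\,\widetilde V\hat M^{-1},\qquad Y'=\hat B+\mathcal R_\Omega[\hat X]^\top\widetilde U\hat M^{-\top},\tag{5}$$

which estimate $A_t$ and $B_t$. The single weight tracker is the stochastic gradient recursion

$$\hat A_{t+1}=(1-\lambda)\hat A_t+\lambda Y_t,\qquad \lambda\in[0,1].\tag{6}$$

It pays for all $r$ directions even when only one moves.

**Proposition 1.** Let $\sigma=0$ and $X_t=(\widetilde U+t\vartheta\,g e_1^\top)\widetilde V^\top$ for $t\ge0$, where $g$ is a unit vector orthogonal to $\widetilde U$. Suppose that every row of $\widetilde V$ has squared norm at least $r/(2n)$, and that $v:=nr/(4m)\ge3$. Run (6) with all $m$ samples, the exact $B_t$ and $M_t$, and $\hat A_0=A_0$. Then for every $\lambda$ and all $t\ge Cv\log v$,

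$$\mathbb E\|\hat X_t-X_t\|_F^2\ge c\,(\vartheta nr/m)^2 .$$

*Proof.* See Appendix E.

For this sequence $D(m)\le\vartheta n/m$, which is smaller than this root mean square error by a factor of order $r$.

## III. Non-Uniform Weighting

Besides $\mu,\kappa,\gamma$, the tracker takes a budget $b>0$ and a number $\phi\in[0,1]$. Put $a=b/n$ and $\rho=2\gamma^2h\phi$. Let $\tau_*=2^J$, where $J\ge0$ is the least integer with $a2^J\ge r$. We use three operations.

- $[Z]_k$ is a best approximation of $Z$ of rank at most $\lfloor k\rfloor$.
- $\operatorname{clip}_\rho(Z)$ rescales each row longer than $\rho$ to length $\rho$.
- $\Pi(Z)$ applies $\operatorname{clip}_{\gamma h}$, then lowers all singular values above $\gamma$ to $\gamma$, and then applies $Z\mapsto Z+\widetilde U(I-\widetilde U^\top Z)$.

Split the samples of each matrix into $(\lceil\ell\rceil+1)(\lceil C\ell\rceil+1)$ groups of equal size $m'\ge cm/\ell^2$. No group is used twice.

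**Probe.** Given $(\hat A,\hat B)$, solve the linear system

$$\widetilde U^\top\mathcal R_\Omega[\hat AM\hat B^\top]\widetilde V=0$$

for $M\in\mathbb R^{r\times r}$ on each of $\lceil C\ell\rceil$ groups, taking $M=0$ if the system is singular. Among Frobenius balls centered at a solution and containing more than half of the solutions, take the center of a smallest one. Clip its singular values to $[\gamma^{-2},\kappa]$ to obtain $\hat M$. Return $\hat X=\hat A\hat M\hat B^\top$, and compute (5) from one more group.

**Tracker at time $t$.** We describe $\hat A$. The matrix $\hat B$ is updated simultaneously, using $Y'$ and $\widetilde V$.

1. If $t\le\tau_*$, set $\hat A=\widetilde U$ and go to step 4.
2. Let $\bar Y_j$ be the mean of the stored matrices $Y_{t-2^j},\dots,Y_{t-1}$. Set $\hat A=\Pi(W)$, where
$$W=\bar Y_J+\operatorname{clip}_\rho\Big(\sum_{j=0}^{J-1}\big[\bar Y_j-\bar Y_{j+1}\big]_{\ell a2^j}\Big).\tag{7}$$
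3. Repeat $\lceil\ell\rceil$ times: probe to obtain $Y$, and set $\hat A=\Pi\big(W+\operatorname{clip}_\rho([Y-W]_a)\big)$.
4. Call the current pair $(\hat A_t,\hat B_t)$ and probe once more. Output $\hat X_t$ and store $Y_t,Y_t'$.

Only linear systems and singular value decompositions are needed. Each truncation in (7) multiplies $\bar Y_j-\bar Y_{j+1}$ on the right by an $r\times r$ projector. These projectors are the learned weights. They give a few fast directions a short memory and the remaining directions a long one.

**Theorem 1.** Assume (A1)–(A3) and $n\ge2(\mu r)^3$. Suppose that the sines of all principal angles at lags $|t-s|\le\tau_*$ are at most $\phi$. Let $L=K\mu^2\ell^6$ with $K$ sufficiently large, assume $L\max\{b,r^2\}\le m\le n^2$, and put

$$\varepsilon=D(b)+n\sigma\sqrt{L(b+r^2)/m}.$$

With probability at least $1-(nT)^{-3}$, for all $t\le T$,

$$\|\hat X_t-X_t\|_F\ \lesssim\ \ell^2\varepsilon+\phi\sqrt{\mu^3r^3/n}+\sqrt r\,2^{-t/\tau_*}.\tag{8}$$

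*Proof.* See Appendix B.

**Remark 1.** Without noise, one may take $b=m/L$ and $\phi=1$. The tracker then knows nothing about the drift, and its error is $\widetilde O\big(D(m/L)+\sqrt{r^3/n}\big)$ after the transient.

The next theorem lets the subspaces eventually move arbitrarily far from the prior.

**Theorem 2.** In Theorem 1, require the angle condition of (A3) only at $t=1$, with cosines at least $2/\gamma$. Suppose that every $\mathcal U_t$ and $\mathcal V_t$ is $\mu/(4\gamma^2)$-spread. Let $H=\lceil15\ell\rceil\tau_*$, and suppose that $\phi$ bounds the sines at all lags up to $2H$. If $K$ is sufficiently large and $K(\ell^2\varepsilon+\phi)\le1/\sqrt r$, then overlapping copies of the tracker achieve

$$\|\hat X_t-X_t\|_F\lesssim\ell^2\varepsilon+\phi\sqrt{\mu^3r^3/n}+n^{-10}\qquad(H\le t\le T)$$

with probability at least $1-n^{-2}$.

*Proof.* See Appendix C.

For the converse, call numbers $\vartheta_i(\tau)\in[0,1]$ a *regular profile* if they are non-increasing in $i$ and non-decreasing in $\tau$, and $\vartheta_i(\tau)/\tau$ is non-increasing in $\tau$. Let $\mathcal C_\vartheta$ consist of the sequences obeying (A1)–(A3) whose $i$-th principal angles at lag $\tau$ have sines at most $\vartheta_i(\tau)$. Define

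$$D_\vartheta(b)^2=\max_{1\le\tau<T}\sum_{i>b\tau/n}\vartheta_i(\tau)^2,\qquad \mathcal E(m)=\inf_{0<b\le m}\Big\{D_\vartheta(b)+n\sigma\sqrt{(b+r^2)/m}\Big\}.$$

On this class $D\le\sqrt2D_\vartheta$. Optimizing $b$ therefore makes the first term of (8) of order $\ell^2\mathcal E(m/L)$.

**Theorem 3.** Let $\kappa\ge3$, $\gamma\ge2$, $\mu\ge C\log n$ and $n\ge2(\mu r)^3$. Fix a $\mu$-spread prior, a regular profile and a time $t$. For every estimator of $X_t$ based on all $mT$ samples, some sequence in $\mathcal C_\vartheta$ gives

$$\|\hat X_t-X_t\|_F\ge c\min\{\sqrt r,\ \mathcal E(8m)\}$$

with probability at least $1/2$. When $\sigma=0$, this also holds for $m$ adaptively chosen linear measurements of each matrix.

*Proof.* See Appendix D.

**Remark 2 (matching bounds).** Suppose also that $Lr^2\le m<n/8$ and $n\ge\mu^3r^5$. For $b<n$ and $x\ge1$, comparing the lag $\tau$ with $\max\{1,\lfloor\tau/x\rfloor\}$ gives $D_\vartheta(b/x)\le2xD_\vartheta(b)$. Hence $\mathcal E(m/L)\le16L\,\mathcal E(8m)$.

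Take $\phi=\vartheta_1(\tau_*)$, with $\tau_*<T$. The largest lag below $n/b$ is at least $\tau_*/(4r)$, so $\phi\le4rD_\vartheta(b)$. The second term of (8) is then absorbed by the first. The tracker's error is also always $\lesssim\sqrt r$. Apart from the transient, Theorems 1 and 3 thus agree within a factor $K\mu^2\ell^8$, for every regular profile and every noise level.

**Remark 3.** Coherence alone would not give this rule. Let the subspaces be spanned by the indicators of $r$ equal blocks, let $X_t$ be block diagonal, and move one direction within its block. Only about $m/r^2$ samples per matrix see these $n/r$ unknowns. Cancelling that angle then takes about $nr$ entries.

## IV. Examples

In the first two examples $\sigma=0$, and we describe the first term of (8).

**Bounded total angle.** Suppose that the sines of all $2r$ angles between consecutive matrices sum to at most $\vartheta$. The sum of the sines between two subspaces is half the nuclear distance between their projectors. At lag $\tau$ the sum is therefore at most $\tau\vartheta$. For $k=b\tau/n<r$, the sum in (3) is at most $(\tau\vartheta)^2/k$, which gives

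$$D(b)\le\sqrt r\,n\vartheta/b.$$

Since $\|X_t\|_F\ge\sqrt r$, relative error $\delta$ needs $m=\widetilde O(r^2+n\vartheta/\delta)$. Conversely, the profile $\min\{1,\tau\vartheta/(2r)\}$ forces error at least $c\sqrt r\min\{1,n\vartheta/m\}$ when $m\le nr/32$ and $T>nr/m$.

**Unequal speeds.** Let $\vartheta_i(\tau)=\tau^\alpha\vartheta_i$ for lags up to $nr/b<T$, with $0<\alpha\le1$ and $b\le n/4$. Up to constants depending on $\alpha$,

$$D_\vartheta(b)\asymp(n/b)^\alpha\max_i\ i^{\alpha+1/2}\vartheta_i .$$

The upper bound follows by summing $i^{-2\alpha-1}$. For the lower bound, choose $b\tau/n\in[i/4,i/2]$. For steady drift ($\alpha=1$), two profiles with the same largest angle can differ in optimal error by a factor of about $r^{3/2}$.

**Constant subspaces.** Here $D=\phi=0$. Without noise, the error bound halves every $\widetilde O(\lceil nr/m\rceil)$ matrices. For $r=1$, $\sigma=1/n$ and $m\le n$ at least polylogarithmic, a small constant error is reached after $\widetilde O(n/m)$ matrices. Without a prior, low-degree polynomials cannot even detect the signal before about $n^2/m^2$ matrices.

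**Proposition 2.** Under $\mathbb P$, let $X_t=s_tuv^\top/n$, where all $s_t,u_i,v_j$ are independent uniform signs. Under $\mathbb Q$, replace the noiseless value of each sample by an independent uniform element of $\{\pm1/n\}$. Let $f$ be a polynomial of degree at most $d$ in the observed values, with coefficients depending arbitrarily on the positions. If $\delta:=dTm^2/n^2\le1/2$, then

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le2\delta\operatorname{Var}_{\mathbb Q}f .$$

*Proof.* See Appendix E.

This bound concerns low-degree tests only. It is evidence of hardness when $\sigma>0$, since elimination solves the noiseless instance.

## V. Conclusion

For a sequence of matrices, subspace information reduces the cost per matrix from order $nr$ to order $r^2$ plus a cost of drift. Formula (3) determines that cost from all the principal angles, and learned non-uniform weights attain it.

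We have not optimized the logarithms or the dependence on $\kappa$ and $\gamma$. It remains open whether the restriction on the rank, the second term of (8), and the slow-drift condition of Theorem 2 can be removed.

## Appendix A: Required Lemmas and Background

Fix $w\in[\mu r,1/h]$. This interval is nonempty because $n\ge2(\mu r)^3$. Define

$$\|Z\|_w=\max\{\|Z\|_F,\ w\|Z\|_{2,\infty}\}.$$

The tracker does not depend on $w$. The *error* of $(\hat A,\hat B)$ at time $t$ is the larger of $\|\hat A-A_t\|_w$ and $\|\hat B-B_t\|_w$. Call $\hat A$ *admissible* if

$$\widetilde U^\top\hat A=I,\qquad\|\hat A\|\le2\gamma,\qquad\|\hat A\|_{2,\infty}\le3\gamma h .$$

All definitions and statements for $A$ apply equally to $B$. We abbreviate $D=D(b)$.

### A. Constructing the Coordinates

By (4) and the assumptions, $\|A_t\|\le\gamma$ and $\|A_t\|_{2,\infty}\le\gamma h$. The singular values of $M_t$ lie in $[\gamma^{-2},\kappa]$.

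**Lemma 1.**

(a) The $i$-th singular value of $A_s-A_t$ is at most $2\gamma^2\sin\theta_i(\mathcal U_s,\mathcal U_t)$. If $|s-t|\le\tau_*$, then $\|A_s-A_t\|_{2,\infty}\le\rho$.

(b) The matrix $\Pi(Z)$ is admissible, and $\|\Pi(Z)-A_t\|_w\le3\|Z-A_t\|_w$.

*Proof.* (a) Since $I-A_t\widetilde U^\top$ annihilates $U_t$,

$$A_s-A_t=(I-A_t\widetilde U^\top)\cdot(I-U_tU_t^\top)U_s\cdot(\widetilde U^\top U_s)^{-1}.$$

The singular values of the middle factor are the sines. The outer factors have norms at most $2\gamma$ and $\gamma$. The columns of $A_s-A_t$ lie in $\mathcal U_s+\mathcal U_t$, so (A2) bounds its rows by $h\|A_s-A_t\|$.

(b) Each step of $\Pi$ is the Frobenius projection onto a convex set containing $A_t$. The Frobenius error thus stays at most $f=\|Z-A_t\|_F$.

The first step increases no row error. The second multiplies on the right by $I-S$, where $0\preceq S\preceq I$ and $\|S\|\le f/\gamma$. It moves each row by at most $hf$. The third adds $\widetilde U\widetilde U^\top(A_t-Z_2)$ to the current matrix $Z_2$, again moving each row by at most $hf$. The error bound follows from $wh\le1$. Admissibility follows from $\|Z_2\|\le\gamma$ and $\|Z_2\|_{2,\infty}\le\gamma h$. ∎

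### B. Windows and Truncation

An average of low-rank differences need not have low rank. The next lemma shows that the linear growth of the cutoff in (3) controls the rank anyway.

**Lemma 2.** Let $\tau_*<t\le T$, and let $\bar A_j$ be the mean of $A_{t-2^j},\dots,A_{t-1}$. For $j<J$, the matrix $\bar A_j-\bar A_{j+1}$ is within Frobenius distance $4\gamma^2\ell D$ of a matrix of rank at most $\ell a2^j$.

*Proof.* Write $A_{(x)}=A_{t-1-x}$ for $0\le x<2^{j+1}$. For $x>0$, let $2^q$ be the largest power of two dividing $x$. Lemma 1(a) and (3) give

$$A_{(x)}-A_{(x-2^q)}=G_x+E_x,\qquad\operatorname{rank}G_x\le a2^q,\qquad\|E_x\|_F\le2\gamma^2D .$$

Each $q\in\{0,\dots,j\}$ occurs for $2^{j-q}$ values of $x$. Hence every linear combination of the $G_x$ has rank at most $(j+1)a2^j$.

Deleting the binary digits of $x$ one at a time expresses $A_{(x)}-A_{(0)}$ as a sum of at most $j+1$ of these differences. Average over each of the two windows and subtract. Finally, $j+1\le J\le\ell$. ∎

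**Lemma 3.** Let $k\ge0$ be an integer, and let $Z$ be within Frobenius distance $\delta$ of a matrix of rank at most $k$. Then

$$\|[Z+F+N]_k-Z\|_F\le3\delta+2\|F\|_F+2\sqrt{2k}\,\|N\| .$$

Also, for any $Z$ with $\|Z\|_{2,\infty}\le\rho$ and any $S$,

$$\|\operatorname{clip}_\rho(S)-Z\|_w\le\|S-Z\|_F+2w\rho .$$

*Proof.* Let $G$ be the given approximation of $Z$, and let $G'=[Z+F+N]_k$. Optimality of $G'$ gives

$$\|G'-G\|_F^2\le2\langle G'-G,\ Z-G+F+N\rangle .$$

The first claim follows because $G'-G$ has rank at most $2k$. For the second, clipping is the Frobenius projection onto a convex set containing $Z$, and the rows of the difference have norm at most $2\rho$. ∎

### C. Accuracy of the Probes

Say that an event is *likely* if it fails with probability at most $(nT)^{-C_0}$. The absolute constant $C_0$ can be made as large as needed by adjusting the other constants.

We use the matrix Freedman inequality [22]. Suppose that a $d_1\times d_2$ matrix martingale $S$ starts at zero, has increments of norm at most $R$, and has row and column predictable quadratic variations of norm at most $V$. Then

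$$\Pr\{\|S\|\ge u\}\le(d_1+d_2)\exp\Big(-\frac{u^2}{2V+2Ru/3}\Big).$$

In particular, $\|S\|\le C(\sqrt{V\ell}+R\ell)$ is likely when $d_1,d_2\le n^2$.

It is likely that no noise variable exceeds $C\sigma\sqrt\ell$ in magnitude. We may therefore replace larger values by zero. The noise remains independent and centered, with variance at most $\sigma^2$. Put

$$\eta=\mu\ell^2\sqrt{(b+r^2)/m},\qquad\text{so that}\qquad\ell\eta\le\sqrt{2/K}.\tag{9}$$

None of the factors hidden below depends on $K$.

**Lemma 4.** Fix a number $e$ and put $\bar e=e+n\sigma\sqrt\ell$. Consider $\tau\le T$ specified probes whose input pairs are admissible and determined by earlier samples. It is likely that, if all these pairs have error at most $e$, the following statements hold.

(a) Each probe, made at time $s$, satisfies $\|\hat M-M_s\|_F\lesssim\eta\bar e$.

(b) The mean of the $\tau$ matrices $Y-A_s$ equals $F+N$, where $\|F\|_w\lesssim\eta\bar e$ and

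$$\sqrt k\,\|N\|\lesssim\eta\bar e\qquad\text{for all integers }0\le k\le\ell a\tau .$$

(c) If $a\tau\ge r$, then also $\|N\|_w\lesssim\eta\bar e$.

*Proof.* (a) Condition on the past and drop the index $s$. Let $\tilde u_i,\tilde v_j,\hat a_i,\hat b_j$ denote the rows of $\widetilde U,\widetilde V,\hat A,\hat B$, written as column vectors. The solution $M'$ from one group satisfies

$$\mathcal L(M'-M)=\widetilde U^\top\mathcal R_\Omega[\hat AM\hat B^\top]\widetilde V,\qquad\mathcal L=\frac{n^2}{m'}\sum_\Omega(\tilde u_i\otimes\tilde v_j)(\hat a_i\otimes\hat b_j)^\top .\tag{10}$$

Admissibility gives $\mathbb E\mathcal L=I$. It also bounds the summands and both variations by $\lesssim n^2h^4/m'\lesssim\eta^2/\ell^2$. For large $K$, we get $\|\mathcal L-I\|\le1/2$ with probability at least $7/8$.

The right side of the first equation in (10) has mean $M-M=0$. Its expected squared norm is at most

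$$\frac{n^2h^4}{m'}\big(\|X-\hat AM\hat B^\top\|_F^2+n^2\sigma^2\big)\lesssim\eta^2\bar e^2 .$$

By Markov's inequality, each solution is within some $\delta\lesssim\eta\bar e$ of $M$ with probability at least $3/4$. By Hoeffding's inequality, it is likely that more than half are. The selected ball then has radius at most $2\delta$ and contains such a solution, so its center is within $3\delta$ of $M$. Clipping the singular values gives a nearest point of a set containing $M$, and at most doubles this distance.

(b), (c) Condition also on $\hat M$. Since $X\widetilde V=AM$ and $\hat X\widetilde V=\hat A\hat M$,

$$\mathbb EY-A=A(M-\hat M)\hat M^{-1}.$$

By (a) and $wh\le1$, this has $w$-norm $\lesssim\eta\bar e$. Let $F$ be the mean of these biases and $N$ the mean of the centered parts. The residual is

$$\Delta=X-\hat X=(A-\hat A)MB^\top+\hat AM(B-\hat B)^\top+\hat A(M-\hat M)\hat B^\top .\tag{11}$$

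Using $h\le1/w$ term by term gives

$$\|\Delta\|_F\lesssim\bar e,\qquad\|\Delta\|_{2,\infty}+\|\Delta^\top\|_{2,\infty}\lesssim\bar e/w,\qquad\max_{i,j}|\Delta_{ij}|\lesssim\bar eh/w .$$

The increments of the martingale $\tau N$ are the centered versions of

$$\frac{n^2}{m'}(\Delta_{ij}+\zeta)\,e_i\tilde v_j^\top\hat M^{-1},$$

where $\zeta$ is the noise. Set them to zero for any probe whose input error exceeds $e$ or for which (a) fails. This rule is predictable.

Since $|\zeta|\lesssim\bar e/n\le\bar eh/w$, the increments have norm

$$\lesssim\frac{\mu rn}{m'}\cdot\frac{\bar e}{w}\le\frac{n\bar e}{m'} .$$

The row variation is dominated by a diagonal matrix with entries $\lesssim\tau(\mu rn/m')\,\bar e^2/w^2$.

For the column variation, put $d_j=\sum_i(\Delta_{ij}^2+\sigma^2)$. Integrating Definition 1 over the level sets of $d$ gives

$$\Big\|\sum_jd_j\tilde v_j\tilde v_j^\top\Big\|\le\frac\mu n\Big(\sum_jd_j+r\max_jd_j\Big)\lesssim\frac{\mu\bar e^2}{n}.$$

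The column variation is therefore $\lesssim\tau\mu n\bar e^2/m'$.

Apply Freedman's inequality to the whole matrix and to each row. With $x=\mu n\ell/(m'\tau)$, it is likely that

$$\|N\|\lesssim\bar e(\sqrt x+x),\qquad w\|N\|_{2,\infty}\lesssim\bar e(\sqrt{rx}+rx).$$

Finally, $x\le C\eta^2/(\ell a\tau)$. Thus $kx\le C\eta^2$ in (b), and $rx\le C\eta^2$ in (c). Both claims follow, using $\|N\|_F\le\sqrt r\|N\|$ for (c). ∎

## Appendix B: Proof of Theorem 1

Put $\varepsilon_0=\ell^2\varepsilon+w\rho$. By (9), $\ell\eta\bar e\le\ell\eta e+\varepsilon_0$ for every $e$. We prove by induction that $(\hat A_t,\hat B_t)$ has error at most

$$\beta_t=2\gamma\sqrt r\,2^{-\lfloor(t-1)/\tau_*\rfloor}+K_1\varepsilon_0 .\tag{12}$$

For $t\le\tau_*$, the pair $(\widetilde U,\widetilde V)$ is admissible and satisfies (12). Let $t>\tau_*$ and $e=\beta_{t-\tau_*}$. By induction, $e$ bounds the input error of every stored probe used in (7).

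**Prediction.** Lemmas 2, 3 and 4(b) give, for each $j<J$,

$$\big\|[\bar Y_j-\bar Y_{j+1}]_{\ell a2^j}-(\bar A_j-\bar A_{j+1})\big\|_F\lesssim\ell D+\eta\bar e .$$

The targets sum to $A_{t-1}-\bar A_J$, whose rows have norm at most $\rho$ by Lemma 1(a). Since $a\tau_*\ge r$, Lemma 4 also gives $\|\bar Y_J-\bar A_J\|_w\lesssim\eta\bar e$. Sum over the at most $\ell$ levels and apply the clipping bound of Lemma 3. This yields

$$\|W-A_{t-1}\|_w\le p:=K_2(\ell\eta e+\varepsilon_0).$$

**Correction.** We have $\|A_t-A_{t-1}\|_w\le\sqrt n\rho$, because $w\le\sqrt n$. By Lemma 1(b), step 3 starts with error at most $3p+3\sqrt n\rho$.

Suppose that a round starts with error at most $f$. Apply Lemma 4 with $\tau=1$ and write

$$Y-W=(A_t-A_{t-1})+(A_{t-1}-W+F)+N .$$

The first term is within $2\gamma^2D$ of a matrix of rank at most $\lfloor a\rfloor$, and its rows have norm at most $\rho$. By Lemmas 3 and 1(b), the new error is $\lesssim p+\varepsilon_0+\eta f$. For large $K$, it is at most $f/2+K_3(p+\varepsilon_0)$.

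Since $2^{-\ell}\sqrt n\rho\le w\rho$, the error after $\lceil\ell\rceil$ rounds is at most $K_4(\ell\eta e+\varepsilon_0)$.

**Closing the induction.** The factors $K_2,K_3,K_4$ depend on neither $K$ nor $K_1$. By (9), we can choose $K$ so that $K_4\ell\eta\le1/2$. With $K_1=2K_4$, the error is at most $e/2+K_4\varepsilon_0=\beta_t$.

Lemma 4 was used $O(T\ell)$ times, always with a deterministic error bound. Hence (12), together with Lemma 4(a) for the final probes, holds for all $t$ with probability at least $1-(nT)^{-3}$. Equation (11) then gives $\|\hat X_t-X_t\|_F\lesssim\beta_t$. Taking $w=\mu r$ proves (8). ∎

## Appendix C: Proof of Theorem 2

Copy $q\ge0$ of the tracker runs on the times $qH+1,\dots,(q+2)H$. At most two copies run at once, and each receives $\lfloor m/2\rfloor$ samples. Enlarging $K$ absorbs this loss.

Copy 0 uses the given prior. Copy $q\ge1$ uses the spans of the matrices $\hat A,\hat B$ held by copy $q-1$ at time $qH$. The output comes from a copy that has processed at least $H$ matrices.

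We check inductively that (A3) holds throughout the life of each copy. For copy 0, the projectors move by at most $\phi\le1/\gamma$ in norm. The cosines thus stay at least $2/\gamma-\phi\ge1/\gamma$.

Suppose that (A3) holds for some copy. Conditional on its prior, its samples are fresh, so Appendix B applies with the same $\ell$. Use (12) at age $H$ with $w=1/h$, for which $w\rho=2\gamma^2\phi$. The smallness hypothesis and the choice of $H$ give

$$\|\hat A-A_t\|_F\le\frac1{4\sqrt r},\qquad\|\hat A-A_t\|_{2,\infty}\le\frac h{4\sqrt r}.$$

Here the transient is negligible because $\gamma\le K\le m\le n^2$.

Since $\widetilde U^\top\hat A=I$, we have $\hat A^\top\hat A\succeq I$. The orthonormal basis $U'=\hat A(\hat A^\top\hat A)^{-1/2}$ therefore satisfies

$$\|U'_S\|\le\gamma\|(U_t)_S\|+\frac{h\sqrt{|S|}}{4\sqrt r}\le\Big(\frac12+\frac1{\sqrt8}\Big)\sqrt{\frac{\mu\max\{r,|S|\}}n}.$$

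So the new prior is $\mu$-spread. During the next $2H$ steps,

$$\|(I-U_sU_s^\top)U'\|\le\|\hat A-A_t\|+\phi\le\tfrac12 .$$

Its cosines are thus at least $1/2\ge1/\gamma$, which completes the induction.

Now apply (8) to each copy, and take a union bound over the copies and the two values of $w$. ∎

## Appendix D: Proof of Theorem 3

**A Gaussian bound.** Let $z$ have independent centered Gaussian coordinates with variances $\lambda_1\ge\lambda_2\ge\cdots>0$. Let $X_s=X^0+c_s\iota(z)$, where $\iota$ is a linear isometry into the matrices, $|c_s|\le1$ and $c_t=1$. Suppose that at most $N$ samples come from times with $c_s\ne0$. We claim that every estimator has, with probability at least $0.7$,

$$\|\hat X_t-X_t\|_F^2\ge c\max\Big\{\sum_{k>N}\lambda_k,\ \sum_k\omega_k\Big\},\qquad\omega_k=\min\Big\{\lambda_k,\frac{n^2\sigma^2}N\Big\}.\tag{13}$$

Given the data, $z$ is Gaussian. Its covariance $\Sigma$ differs from $\operatorname{diag}(\lambda)$ by a matrix of rank at most $N$. By successive conditioning, this also holds for adaptive linear measurements. Interlacing gives $\operatorname{tr}\Sigma\ge\sum_{k>N}\lambda_k$.

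If $\sigma>0$, then $\Sigma^{-1}=\operatorname{diag}(\lambda)^{-1}+\mathcal I$, where the information matrix satisfies $\mathbb E\,\mathcal I_{kk}\le N/(n^2\sigma^2)$. Call $k$ good if $\mathcal I_{kk}\le20N/(n^2\sigma^2)$. By Markov's inequality, applied twice, the good indices carry at least half of $\sum_k\omega_k$ with probability at least $0.9$. For a good index, $\Sigma_{kk}\ge1/(\Sigma^{-1})_{kk}\ge\omega_k/21$.

Finally, for any point $\hat z$ and any $u>0$, the conditional law satisfies

$$\mathbb E\,e^{-u\|z-\hat z\|^2}\le\det(I+2u\Sigma)^{-1/2}\le(1+2u\operatorname{tr}\Sigma)^{-1/2}.$$

Taking $u=50/\operatorname{tr}\Sigma$ shows that $\|z-\hat z\|^2<\operatorname{tr}\Sigma/100$ has probability below $0.17$. This proves (13).

If the random sequence belongs to $\mathcal C_\vartheta$ with probability at least $0.9$, then (13) holds with probability at least $1/2$ for some fixed member of $\mathcal C_\vartheta$.

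**Moving subspaces.** Fix a lag $\tau$. Let $\Xi$ be a standard Gaussian $(n-r)\times r$ matrix, and let $\widetilde U_\perp$ be an orthonormal basis of the complement of $\widetilde U$. Put

$$X_s=(\widetilde U+c_sG)\widetilde V^\top,\qquad G=\frac{\widetilde U_\perp\Xi\operatorname{diag}(\vartheta_i(\tau))}{4\sqrt n},\qquad c_s=\Big(1-\frac{|s-t|}\tau\Big)_+ .$$

With probability at least $0.9$, the singular values of $\Xi$ lie in $[\sqrt n/2,4\sqrt n]$, and the rows of $\widetilde U_\perp\Xi$ have squared norm at most $C(r+\log n)$.

On this event $\|G\|\le1$, which gives (A1) and (A3). All column spaces lie in the span of $\widetilde U$ and $\widetilde U_\perp\Xi$, which gives (A2). The sine of the $i$-th angle between times $s$ and $s'$ is at most

$$|c_s-c_{s'}|\,\vartheta_i(\tau)\le\min\{1,|s-s'|/\tau\}\,\vartheta_i(\tau)\le\vartheta_i(|s-s'|).$$

Hence the sequence lies in $\mathcal C_\vartheta$.

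Apply (13) with $N=2m\tau$. The variances are $\vartheta_i(\tau)^2/(16n)$, each repeated $n-r\ge n/2$ times. Deleting the largest $N$ leaves at least half of every block with $i>8m\tau/n$. Maximizing over $\tau$ gives the error bound $cD_\vartheta(8m)$.

For any non-increasing $x_i\ge0$ and any $k,y>0$,

$$\sum_i\min\{x_i,y\}\ge\min\Big\{ky,\ \sum_{i>k}x_i\Big\}.$$

Use this with $x_i=\vartheta_i(\tau)^2$, $y=n^3\sigma^2/(m\tau)$ and $k=b\tau/n$. The second sum in (13) then gives the error bound $cS$, where

$$S=\sup_{b>0}\min\big\{D_\vartheta(b),\ n\sigma\sqrt{b/m}\big\}.$$

**Changing one core.** Take $X_s=\widetilde U(2I+\mathbf 1_{s=t}G)\widetilde V^\top$, where $G$ is $r\times r$ with independent $\mathcal N(0,1/(100r))$ entries. Then $\|G\|\le1$ with probability at least $0.9$. With $N=m$, (13) gives the error bound $c\min\{\sqrt r,\ n\sigma r/\sqrt m\}$.

**Combining the bounds.** If $S>0$, choose $b$ with $n\sigma\sqrt{b/m}=2S$. Then $D_\vartheta(b)\le S$. Using $\min\{b,8m\}$ in the definition of $\mathcal E(8m)$ gives

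$$\mathcal E(8m)\le D_\vartheta(8m)+3S+n\sigma r/\sqrt m .$$

If $S=0$, then $\sigma=0$ or $D_\vartheta\equiv0$, and the same inequality holds. The largest of the three error bounds proves the theorem. ∎

## Appendix E: Proofs of the Propositions

*Proof of Proposition 1.* Put $Z_t=A_t-\hat A_t$, so that $\|Z_t\|_F=\|X_t-\hat X_t\|_F$. Then

$$Z_{t+1}=\vartheta ge_1^\top+(1-\lambda)Z_t-\lambda N_t .$$

Given the past, $N_t$ is centered, and its expected squared norm is

$$\frac1m\Big(n^2\sum_j\|Z_t\tilde v_j\|^2\|\tilde v_j\|^2-\|Z_t\|_F^2\Big)\ge v\|Z_t\|_F^2 .$$

Let $z_t=\|\mathbb EZ_t\|_F=\vartheta\sum_{s=0}^{t-1}(1-\lambda)^s$, and let $u_t=\mathbb E\|Z_t-\mathbb EZ_t\|_F^2$. If $\lambda\le3/v$, then $z_t\ge c\vartheta v$ for $t\ge v$. Otherwise, for $t\ge1$,

$$u_{t+1}\ge\big((1-\lambda)^2+\lambda^2v\big)u_t+\lambda^2vz_t^2\ge(1+3/v)u_t+9\vartheta^2/v .$$

Hence $u_t\ge\vartheta^2v^2$ for $t\ge Cv\log v$. ∎

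*Proof of Proposition 2.* Averaging $f$ over the Gaussian noise preserves both means and increases neither its degree nor its variance. We may thus write $f=\sum_{|S|\le d}f_S\chi_S$. Here $\chi_S$ is the product of the signs of the samples in $S$, and $f_S$ depends on the positions.

Call $S$ even if it contains every time, every row index and every column index an even number of times. Given the positions, $\mathbb E_{\mathbb P}\chi_S$ is 1 for even $S$ and 0 otherwise. The Cauchy–Schwarz inequality gives

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{0<|S|\le d}\Pr\{S\text{ is even}\}.$$

An even set of size $2q$ is a union of $q$ pairs of simultaneous samples. There are at most $(\mathrm e\,Tm^2/(2q))^q$ such sets, where $\mathrm e$ is Euler's number. The row indices of a given set pair up with probability at most $(2q-1)!!/n^q\le(q/n)^q$. The same holds independently for its column indices.

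Since $q\le d/2$, sets of size $2q$ contribute at most $(\mathrm e\,qTm^2/(2n^2))^q\le\delta^q$. Summing over $q\ge1$ gives at most $2\delta$. ∎
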